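# Identification of distributions for risks based on a general measure of centrality and the c-statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Within a quantile-identifiable family of distributions on $[0,1]$, the mean and the c-statistic are known to identify the distribution. We determine which other measures of centrality can take the place of the mean. For any smooth measure, we give a necessary and sufficient condition, which involves a single quantile level determined by the mean and the c-statistic. For weighted averages of transformed quantiles the condition is explicit and gives exact thresholds. A mean trimmed by a fraction $a$ in each tail identifies the distribution if and only if $c\le 1-a$. The expected median of three draws always does so. Quantiles, Winsorized means and nonlinear transformed means fail at every value of $c$. We also prove a sharp stability bound, show that every admissible pair of summaries is matched by exactly one beta, one logit-normal and one probit-normal distribution, and show that the median can fail even within the last two families.

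## Background

Sample size calculations for risk prediction models require a distribution of risks (Riley et al. 2021), and this often has to be reconstructed from published summaries. Sadatsafavi, Lee, and Petkau (2024) gave a justification for doing so. They proved that the mean and the c-statistic identify a member of any quantile-identifiable family with continuous, strictly increasing CDFs. The same matching problem arises in credit risk (Tasche 2009), where Tasche (2025) notes that neither existence nor uniqueness of a solution is guaranteed.

Sadatsafavi et al. also asked whether other measures of centrality would serve, and gave counterexamples for the median and the mode. This leaves open whether the mean is exceptional, and what separates it from the median. To our knowledge, no characterization has been given.

This work provides one, with their result as a special case. Some of the tools are classical. Comparing integrals across a single crossing goes back to Karlin and Novikoff (1963) and the theory of Chebyshev systems (Karlin and Studden 1966). Spreads that preserve a nonlinear functional were studied by Diamond and Stiglitz (1974), and the device of moving along a level set of a smooth functional is from Machina (1982). The main feature of the present problem is that the c-statistic is not monotone in the risks. Its derivative changes sign at one quantile level, and the answer is governed by that level.

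## Notation and definitions

Let $\pi$ be a risk with CDF $F$ on $[0,1]$, quantile function $Q$ and mean $m\in(0,1)$, and let $Y\mid\pi\sim\mathrm{Bernoulli}(\pi)$. The c-statistic $c(Q)$ is the probability that a random case has a higher risk than an independent random control, with ties counted as one half. Writing $\pi=Q(U)$ with $U$ uniform gives $m(1-m)c(Q)=\iint_{v<u}Q(u)\{1-Q(v)\}\,dv\,du$, that is,

$$
m(1-m)\left\{c(Q)-\tfrac12\right\}=\int_0^1\left(u-\tfrac12\right)Q(u)\,du. \tag{1}
$$

This is the quantile form of an identity of Sadatsafavi et al. The right-hand side is half the second L-moment (Hosking 1990). It shows that $c(Q)$ is continuous under weak convergence, provided the limiting mean is in $(0,1)$. Point masses have $c=1/2$ and Bernoulli distributions have $c=1$.

We call $Q$ *regular* if it is continuous and strictly increasing from $Q(0)=0$ to $Q(1)=1$. In that case $1/2<c(Q)<1$. A family of regular distributions is *quantile-identifiable* if any two distinct members have quantile functions that agree at no more than one point of $(0,1)$.

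A summary $T(Q)$ *identifies at $c$* if no quantile-identifiable family has two distinct members with c-statistic $c$ and the same value of $T$. This is a property of pairs. If two regular quantile functions agree at no more than one interior point, their convex combinations form a quantile-identifiable family.

Differentiating (1) in a direction $D$ gives

$$
m(1-m)\,\frac{d}{d\theta}c(Q+\theta D)\Big|_{\theta=0}=\int_0^1(u-p)D(u)\,du,\qquad p=p(Q):=c(Q)-\{2c(Q)-1\}m. \tag{2}
$$

We call $p(Q)$ the *pivot*. Among regular distributions with c-statistic $c$, the pivot takes exactly the values in $(1-c,c)$. Indeed, every $m\in(0,1)$ occurs, because $\mathrm{Beta}(\nu m,\nu(1-m))$ moves continuously from a Bernoulli distribution to a point mass as $\nu$ runs over $(0,\infty)$.

We call $T$ a *smooth measure of centrality* if each regular $Q$ has a finite nonnegative measure $W_Q$ on $(0,1)$, neither zero nor concentrated at one point, with the following property. Whenever $Q_\theta=Q+\sum_{i\le k}\theta_iD_i$ is regular for all $\theta$ in a box, the map $\theta\mapsto T(Q_\theta)$ is continuously differentiable there, with partial derivatives $\int D_i\,dW_{Q_\theta}$. Thus $W_Q$ records how $T$ responds to each quantile. For the mean it is Lebesgue measure.

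Finally, a measure on $(0,1)$ is *$p$-unimodal* if, away from $p$, it has a density $|u-p|\,h(u)$ with $h$ nondecreasing on $(0,p)$ and nonincreasing on $(p,1)$. An atom at $p$ is allowed.

## Theorems

Throughout, $1/2<c<1$.

**Theorem 1.** *A smooth measure of centrality $T$ identifies at $c$ if and only if $W_Q$ is $p(Q)$-unimodal for every regular $Q$ with $c(Q)=c$.*

The next result solves this condition for a class that contains quantiles, trimmed and Winsorized means, and transformed means.

**Theorem 2.** *Let $W$ be a probability measure on $(0,1)$, and let $\varphi\in C^1[0,1]$ have $\varphi'>0$ on $(0,1)$. Then $T(Q)=\int\varphi(Q)\,dW$ identifies at $c$ if and only if $\varphi$ is affine and $W$ has a density $w$ such that*

$$
\frac{w(u)}{u-(1-c)}\ \text{ is nonincreasing on }(1-c,1),\qquad \frac{w(u)}{c-u}\ \text{ is nondecreasing on }(0,c). \tag{3}
$$

*In particular, $T$ identifies at every $c$ if and only if $\varphi$ is affine and $W$ has a density $w$ such that*

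$$
w(u)/u\ \text{ is nonincreasing and }\ w(u)/(1-u)\ \text{ is nondecreasing on }(0,1). \tag{4}
$$

The Lemma of Sadatsafavi et al. is the "if" statement for $w\equiv1$. Our last theorem makes identification quantitative, and allows atoms and gaps in the support.

**Theorem 3.** *Let $F_0,F_1$ be any distributions on $[0,1]$ with means $m_0,m_1\in(0,1)$ and c-statistics $c_0,c_1$. Suppose that, for some $y\in[0,1]$, $Q_1\le Q_0$ on $(0,y)$ and $Q_1\ge Q_0$ on $(y,1)$.*

*(a) With $\lambda_i=m_i(1-m_i)(2c_i-1)$,*
$$\int_0^1(F_1-F_0)^2dx\le|m_1-m_0|+|\lambda_1-\lambda_0|.$$
*When $m_0=m_1=m$ the bound is $2m(1-m)|c_1-c_0|$. It is attained for every $m$ and every value of $|c_1-c_0|$ in $(0,1/2]$.*

*(b) If a probability density $w$ satisfies (4) and $\int wQ_0=\int wQ_1$, then*
$$(1-c_0)\int_0^1(F_1-F_0)^2dx\le 2m_1(1-m_1)(c_1-c_0).$$

Any two members of a quantile-identifiable family satisfy the crossing hypothesis after relabelling.

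## Proofs

Let $\Lambda$ be the signed measure $(u-p)\,du$. For $y\in(0,1)$, let $K_y$ be the set of continuous functions on $[0,1]$ that are negative on $(0,y)$ and positive on $(y,1)$. For $D\in K_y$, write $D_L=D\mathbf 1_{[0,y]}$ and $D_R=D\mathbf 1_{[y,1]}$.

### A lemma on single crossings

**Lemma.** *Let $p\in(0,1)$, and let $W$ be a finite nonnegative measure on $(0,1)$, neither zero nor concentrated at one point.*

*(a) Suppose $W$ is $p$-unimodal. Then $p$ is in the support of $W$. Moreover, let $D\in K_y$ and $E=aD_L+bD_R$, with $a,b\ge0$ not both zero. If $\int E\,dW=0$, then $\int E\,d\Lambda>0$.*

*(b) Suppose that for every $y\in(0,1)$ there is $(\alpha,\beta)\ne(0,0)$ such that $\alpha W+\beta\Lambda$ is nonpositive on $(0,y)$ and nonnegative on $(y,1)$. Then $W$ is $p$-unimodal.*

*Proof of (a).* Since $W$ is not concentrated at $p$, the function $h$ is positive somewhere. By monotonicity it is positive on an interval ending at $p$, so $p$ is in the support.

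If $a=0$, then $W$ has no mass on $(y,1)$. Hence $p\le y$, and $\int E\,d\Lambda>0$. The case $b=0$ is symmetric.

Now let $a,b>0$. Then $W$ has mass on both sides of $y$. The claim is immediate if $y=p$, and by symmetry we may take $y>p$. In that case $h(y)>0$. The measure $\Lambda-W/h(y)$ is nonnegative on $(y,1)$, nonpositive on $(p,y)$, and at most $\Lambda$ on $(0,p]$. Therefore

$$
\int E\,d\Lambda=\int E\,d\{\Lambda-W/h(y)\}\ge\int_0^p(u-p)E(u)\,du>0 .
$$

*Proof of (b).* Let $\ell<r$ be the extreme points of the support of $W$ in $[0,1]$. For $y\in(\ell,r)$, $W$ has mass on both sides of $y$, so $\beta=0$ would force $\alpha=0$. If $\beta<0$, the sign condition near $0$ forces $\alpha<0$, while the one near $1$ forces $\alpha>0$. So $\beta>0$, and $\kappa_y=-\alpha/\beta$ satisfies

$$
\kappa_yW\ge\Lambda\ \text{ on }(0,y),\qquad \kappa_yW\le\Lambda\ \text{ on }(y,1).
$$

We establish the required form on $(p,1)$. Reflection then gives it on $(0,p)$. If $r\le p$, take $h=0$. Otherwise, for $\max(\ell,p)<y<r$, the first inequality gives $\kappa_y>0$ and $W\ge\Lambda/\kappa_y$ on $(p,y)$. In particular $\ell\le p$.

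Put $h(y)=1/\kappa_y$ for $p<y<r$, and $h(y)=0$ for $r\le y<1$. Whenever $p<y<y'<1$,

$$
h(y')\Lambda\le W\le h(y)\Lambda\quad\text{on }(y,y').
$$

Thus $h$ is nonincreasing and $W$ is absolutely continuous on $(p,1)$. Differentiating at the continuity points of $h$ shows that the density is $(u-p)h(u)$ almost everywhere. ∎

### Proof of Theorem 1

*Sufficiency.* Assume the condition holds. Suppose that distinct regular $Q_0,Q_1$ agree at no more than one interior point, have the same $T$, and both have c-statistic $c$.

If $D=Q_1-Q_0$ did not change sign, the derivative of $T$ along the segment from $Q_0$ to $Q_1$ would have a constant strict sign, because no $W_Q$ is concentrated at one point. So, after relabelling, $D\in K_y$ for some $y$.

For $(s,t)\in[0,1]^2$, set

$$
Q_{s,t}=Q_0+sD_L+tD_R,\qquad V(s,t)=T(Q_{s,t}).
$$

On each side of $y$, $Q_{s,t}$ is a convex combination of $Q_0$ and $Q_1$, so it is regular. The partial derivatives of $V$ satisfy $V_s\le0\le V_t$ and $V_t-V_s=\int|D|\,dW_{Q_{s,t}}>0$. Also $V(0,0)=V(1,1)$.

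Fix $\rho\in[0,2]$ and consider the part of the line $s+t=\rho$ within the square. Along it, $V$ strictly increases with $t$. At one end $t=0$ or $s=1$, so $V\le V(0,0)$. At the other end $s=0$ or $t=1$, so $V\ge V(0,0)$. Hence exactly one point $(s(\rho),t(\rho))$ on it has $V=V(0,0)$.

By the mean value theorem, each difference quotient of $t(\rho)$ equals $-V_s/(V_t-V_s)\in[0,1]$ at an intermediate point. The path is therefore Lipschitz, and then continuously differentiable, with $s',t'\ge0$ and $s'+t'=1$.

Let $\gamma(\rho)=c(Q_{s(\rho),t(\rho)})$. The velocity $E=s'D_L+t'D_R$ of the path has zero integral against $W_{Q_{s(\rho),t(\rho)}}$, because $T$ is constant along the path. Whenever $\gamma(\rho)=c$, the hypothesis, part (a) of the Lemma and (2) give $\gamma'(\rho)>0$.

Since $\gamma(0)=c$, we have $\gamma>c$ just after $0$. Since $\gamma(2)=c$, there is a first return to $c$, and there $\gamma'\le0$. This is a contradiction.

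*Necessity.* Suppose $c(Q)=c$ and $W=W_Q$ is not $p$-unimodal, where $p=p(Q)$. By part (b) of the Lemma, there is a $y$ for which no pair $(\alpha,\beta)$ has the stated sign property.

Let $C$ be the set of functions $D=g\circ Q$ in $K_y$, where $g$ is Lipschitz and $g(0)=g(1)=0$. This set is nonempty and convex. Define

$$
L(D)=\left(\int D\,dW,\ \int D\,d\Lambda\right).
$$

We claim that the origin is interior to the convex set $L(C)$. Otherwise, there is $(\alpha,\beta)\neq(0,0)$ with $\int D\,d(\alpha W+\beta\Lambda)\ge0$ for all $D\in C$. Apply this to $b\circ Q+\varepsilon D$, where $b\ge0$ is Lipschitz with compact support in $(Q(y),1)$, and let $\varepsilon\downarrow0$. It follows that $\alpha W+\beta\Lambda\ge0$ on $(y,1)$. Using $-b\circ Q+\varepsilon D$, with $b$ supported in $(0,Q(y))$, gives the opposite sign on $(0,y)$. This contradicts the choice of $y$.

We can therefore choose $D_i=g_i\circ Q\in C$, $i=1,2,3$, so that the triangle with vertices $L(D_i)$ contains the origin in its interior. For $\theta\in\mathbb R^3$ near zero, $x+\sum\theta_ig_i(x)$ is strictly increasing and fixes $0$ and $1$. Hence $Q_\theta=Q+\sum\theta_iD_i$ is regular. With $m$ the mean of $Q$, the map

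$$
H(\theta)=\big(T(Q_\theta)-T(Q),\ m(1-m)\{c(Q_\theta)-c\}\big)
$$

is continuously differentiable. By (2), its derivative at zero is $\theta\mapsto\sum\theta_iL(D_i)$. This derivative has rank two, and its kernel is spanned by a vector with three positive entries.

By the implicit function theorem, the zero set of $H$ near the origin is a curve tangent to that vector. It therefore contains a point $\theta$ with three positive entries. For this point, $Q_\theta-Q\in K_y$, while $Q_\theta$ and $Q$ have the same $T$ and the same c-statistic. So $T$ does not identify at $c$. ∎

### Proof of Theorem 2

*Point masses.* Let $W$ be a point mass at $q$. Choose a regular $Q$ with $c(Q)=c$ and $p=p(Q)\ne q$, and form the set $C$ above with $y=q$. On the side of $q$ that contains $p$, the function $u-p$ takes both signs. Concentrating $D$ on either side of $p$ gives $D_1,D_2\in C$ with $\int D_1\,d\Lambda<0<\int D_2\,d\Lambda$.

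For small $\varepsilon>0$, (2) gives $c(Q+\varepsilon D_1)<c<c(Q+\varepsilon D_2)$. Some convex combination of these two quantile functions has c-statistic $c$. It meets $Q$ in $(0,1)$ exactly at $q$, and so has the same $T$. Thus $T$ does not identify at $c$.

For every other $W$, $T$ is smooth with $dW_Q=\varphi'(Q)\,dW$, and Theorem 1 applies.

*Identification forces a density.* Suppose $T$ identifies at $c$. For each $p\in(1-c,c)$, there is a regular $Q$ for which $\varphi'(Q)\,dW$ is $p$-unimodal. Using two different values of $p$, we see that $W$ has a density $w$. Locally, $w$ is a monotone function times a positive continuous one. We may therefore take it right-continuous, with at most countably many discontinuities. For this version, all the monotonicity statements hold pointwise.

By part (a) of the Lemma, every point of $(1-c,c)$ is in the support of $W$. Given $u$ in this interval, take a pivot $p<u$. Since $W$ has mass to the right of $u$ and $h$ is nonincreasing there, $w(u)>0$.

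*Identification forces $\varphi$ to be affine.* Suppose $T$ identifies at $c$ and $\varphi'$ is not constant. The reflection $\pi\mapsto1-\pi$ preserves the c-statistic and quantile-identifiability, and replaces $\varphi'(x)$ by $\varphi'(1-x)$. So we may assume that $\varphi'(x_1)<\varphi'(x_2)$ for some $x_1<x_2$ in an interval $[\eta,1-\eta]$, with $\eta>0$. By subdividing $[x_1,x_2]$, we may also assume that

$$
x_2-x_1<8\eta(1-\eta)\left(c-\tfrac12\right).
$$

Put $\bar p=c-(2c-1)\eta(1-c)$, and choose a continuity point $u_0\in(\bar p,c)$ of $w$. Let $A$ be the step function equal to $x_1$ below $u_0$ and $x_2$ above it. Let $B$ be the step function with values $0$ and $1$ on the same intervals. Then $c(B)=1$, and (1) gives

$$
c(A)-\tfrac12=\frac{u_0(1-u_0)(x_2-x_1)}{2m_A(1-m_A)}\le\frac{x_2-x_1}{8\eta(1-\eta)}<c-\tfrac12,
$$

where $m_A\in[\eta,1-\eta]$ is the mean of $A$.

Choose regular, piecewise linear $A_n\to A$ and $B_n\to B$ almost everywhere, all passing through the points $(u_0-1/n,x_1)$ and $(u_0,x_2)$. For large $n$, some convex combination $Q_n$ of $A_n$ and $B_n$ has c-statistic exactly $c$, and it passes through the same two points. Its mean is at least $x_2(1-u_0)\ge\eta(1-c)$, so its pivot $p_n$ is at most $\bar p<u_0$. For large $n$, Theorem 1 now gives

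$$
\frac{\varphi'(x_2)\,w(u_0)}{u_0-p_n}\le\frac{\varphi'(x_1)\,w(u_0-1/n)}{u_0-1/n-p_n}.
$$

Letting $n\to\infty$ yields $\varphi'(x_2)\le\varphi'(x_1)$, a contradiction.

*The affine case.* For affine $\varphi$, Theorem 1 says that $T$ identifies at $c$ exactly when $W$ is $p$-unimodal for all $p\in(1-c,c)$. Letting $p\downarrow1-c$ and $p\uparrow c$ gives the two parts of (3).

Conversely, assume (3) and let $p\in(1-c,c)$. On $(p,1)$,

$$
\frac{w(u)}{u-p}=\frac{w(u)}{u-1+c}\cdot\frac{u-1+c}{u-p}
$$

is a product of nonnegative nonincreasing functions. The interval $(0,p)$ is symmetric. The same argument with $p$ ranging over $(0,1)$ gives (4). ∎

### Proof of Theorem 3

Let $D=Q_1-Q_0$. The crossing hypothesis implies that $y$ never lies strictly between $F_0(x)$ and $F_1(x)$. Integrating $2|u-y|$ over the region between the two graphs, in both orders, gives

$$
2\int_0^1(u-y)D(u)\,du=\int_0^1\left|\int_{F_0(x)}^{F_1(x)}2|u-y|\,du\right|dx\ \ge\ \int_0^1(F_1-F_0)^2dx. \tag{5}
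$$

By (1), the left-hand side equals $(\lambda_1-\lambda_0)+(1-2y)(m_1-m_0)$. This proves the inequality in (a).

For equality, let $F_1$ be $\mathrm{Bernoulli}(m)$. Let $F_0$ be the mixture with weight $1-\varepsilon$ on $F_1$ and weight $\varepsilon\in(0,1]$ on the point $m$. Then $c_1=1$, $c_0=1-\varepsilon^2/2$ and $\int(F_1-F_0)^2=\varepsilon^2m(1-m)$.

For (b), note that (4) makes $w$ positive on $(0,1)$. If $y\in\{0,1\}$, the condition $\int wD=0$ forces $F_0=F_1$, so assume $0<y<1$. Subtracting (1) for the two distributions gives

$$
\int_0^1(u-p)D(u)\,du=m_1(1-m_1)(c_1-c_0),\qquad p:=\tfrac12+\left(c_0-\tfrac12\right)(1-m_0-m_1)\in[1-c_0,c_0].
$$

Put $k(u)=u-p-(y-p)w(u)/w(y)$. By (4), $w(u)/w(y)$ lies between $u/y$ and $(1-u)/(1-y)$. Substituting these two values shows that $k(u)/(u-y)$ lies between $p/y$ and $(1-p)/(1-y)$. Both are at least $1-c_0$. Since $\int wD=0$,

$$
m_1(1-m_1)(c_1-c_0)=\int kD\ \ge\ (1-c_0)\int(u-y)D,
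$$

and (5) completes the proof. ∎

## Implementation

To recover parameters in practice, we also need a solution to exist. Consider the families $\pi=G(\mu+\sigma Z)$, with $\mu\in\mathbb R$ and $\sigma>0$, where both $G$ and the CDF of $Z$ are continuous, strictly increasing CDFs on $\mathbb R$. They include the logit-normal and probit-normal families. They are quantile-identifiable, since two quantiles give two independent linear equations in $(\mu,\sigma)$.

We also consider the beta family, which is quantile-identifiable by Shih (2015). We index it by $\mu=\operatorname{logit}m$ and $\sigma=1/(\alpha+\beta)$.

**Proposition.** *Let $T(Q)=\int wQ$, where the probability density $w$ satisfies (3). For every $t\in(0,1)$, each of these families has exactly one member with $T=t$ and c-statistic $c$.*

*Proof.* For fixed $\sigma$, $T$ increases strictly and continuously from $0$ to $1$ with $\mu$. For the beta family, this follows from the monotone likelihood ratio. Since $T$ is jointly continuous in the parameters, $T=t$ defines a continuous function $\mu(\sigma)$.

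As $\sigma\to0$, every weak limit point along this curve is a point mass. This follows from the uniform continuity of $G$, or from the beta variance $m(1-m)\sigma/(1+\sigma)$.

As $\sigma\to\infty$, every weak limit point is supported on $\{0,1\}$. This follows from the uniform continuity of the CDF of $Z$, or from the beta identity $\mathbb E\{\pi(1-\pi)\}=m(1-m)/(1+\sigma)$.

By bounded convergence, all these limits have $T=t$, so their means lie in $(0,1)$. The c-statistic along the curve therefore tends to $1/2$ as $\sigma\to0$ and to $1$ as $\sigma\to\infty$. Existence follows by continuity, and uniqueness follows from Theorem 2. ∎

Along the curve, the c-statistic is thus below $c$ before the solution and above $c$ after it. An inner search for $\mu(\sigma)$ and an outer bisection in $\sigma$ converge to the solution in exact arithmetic. For $w\equiv1$, this supports the nested root-finding used by Sadatsafavi et al. It also answers Tasche's (2025) existence and uniqueness question for positive slopes and continuous scores of full support.

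## Brief worked examples

For continuously differentiable $w$, $p$-unimodality is equivalent to $w(u)+(p-u)w'(u)\ge0$ for all $u$. Condition (3) then says that every tangent line to $w$ is nonnegative on $[1-c,c]$. The entries below are exact, and no simulation is involved.

| Measure of centrality | Identifies at $c$ if and only if |
|---|---|
| Mean, or $\int wQ$ with any concave density $w$ | always |
| Mean trimmed by fractions $a$ below and $b$ above | $c\le1-\max(a,b)$ |
| Interquartile mean | $c\le3/4$ |
| Expected median of $2k+1$ draws, $k\ge1$ | $c\le\frac12+\frac{\sqrt{2k-1}}{2k}$ |
| Any quantile, or a Winsorized mean with positive Winsorizing fraction | never |
| $\mathbb E\,\varphi(\pi)$ with non-affine $\varphi$ as in Theorem 2 | never |
| Any expectile other than the mean | never |

The first row follows from (4), and the trimmed means follow directly from (3). Quantiles and Winsorized means fail because $W$ has an atom.

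The expected median of $2k+1$ draws is the trimmed L-mean of Elamir and Seheult (2003). It has $w\propto\{u(1-u)\}^k$. With $s=u-\frac12$ and $q=p-\frac12$, the tangent condition becomes

$$
(2k-1)s^2-2kqs+\tfrac14\ge0\qquad\text{for }|s|<\tfrac12 .
$$

This holds when $|q|\le\sqrt{2k-1}/(2k)$, by the discriminant. For larger $|q|$ and $k\ge2$, it fails at one of $s=\pm1/(2\sqrt{2k-1})$. So the median of three always identifies. The median of five does so up to $c=\frac12+\frac{\sqrt3}{4}\approx0.933$, and the median of eleven up to $c=0.8$. As $k\to\infty$ the threshold falls to $1/2$, which matches the failure of the median itself.

Expectiles (Newey and Powell 1987) lie outside Theorem 2 but are decided by Theorem 1. The $\tau$-expectile $e$ solves $\tau\int(Q-e)_+=(1-\tau)\int(e-Q)_+$. A regular $Q$ takes the value $e$ only once, so implicit differentiation shows that $e$ is smooth. The density of $W_Q$ is proportional to $1-\tau$ below the level $F(e)$ and to $\tau$ above it. For $\tau>1/2$, this upward jump violates the condition whenever $F(e)>p(Q)$.

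To arrange this, fix $u_0\in(c,1)$, and let $S_\delta$ equal $\frac12-\delta$ below $u_0$ and $\frac12+\delta$ above it. Then $c(S_{\delta_0})<c<c(S_{1/2})$ for some $\delta_0>0$. Approximating these two functions by regular ones and interpolating gives regular $Q_n$ with $c(Q_n)=c$. Along a subsequence, they converge to some $S_\delta$ with $\delta\ge\delta_0$. The expectile of $S_\delta$ lies strictly between its two values, so $F_n(e_n)\to u_0>c>p(Q_n)$. Reflection handles $\tau<1/2$.

## Remarks

The mean is one of many measures of centrality that identify a risk distribution together with the c-statistic. Quantiles can be reweighted, to an extent that shrinks as discrimination improves. Within the class of Theorem 2, the risk scale cannot be transformed at all.

The latter fact matters when a model is miscalibrated. Suppose a predicted risk $\hat\pi$ satisfies $P(Y=1\mid\hat\pi)=\xi(\hat\pi)$, where $\xi$ is a known increasing bijection of $[0,1]$ whose inverse $\varphi$ satisfies the assumptions of Theorem 2. This covers logistic miscalibration with any intercept and a slope in $(0,1]$. The map $\xi$ preserves both ranks and quantile-identifiability, so the outcome prevalence and the c-statistic still identify the distribution. The mean *predicted* risk, however, is $\mathbb E\,\varphi(\pi)$ for the true risk $\pi=\xi(\hat\pi)$. By Theorem 2, it can replace the prevalence in all families only if $\xi$ is the identity.

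Theorem 3 controls the effect of errors in the reported summaries. For example, the net benefit at threshold $z$ is $(1-z)^{-1}\int_z^1\{1-F(x)\}\,dx$. By the Cauchy–Schwarz inequality, two members of a quantile-identifiable family with the same mean have net benefits that differ by at most $\{2m(1-m)|c_1-c_0|/(1-z)\}^{1/2}$.

Our negative results assert that some quantile-identifiable family defeats the summary. A particular family may still be identified by it. The theorems also do not cover the mode, for which Sadatsafavi et al. give a counterexample.

Restricting attention to familiar families does not always rescue the median. Sadatsafavi et al. remark that the median and the c-statistic determine a logit-normal or probit-normal distribution. The Appendix shows that this fails for both families when the median is sufficiently small. We make no claim there about the medians typical of clinical applications.

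## Appendix

Let $G$ be the logistic or the standard normal CDF, and let $\pi=G(-M+\sigma Z)$ with $Z$ standard normal. The median is $G(-M)$ for every $\sigma$. Write $c(\sigma)$ for the c-statistic. We show that, for all sufficiently large $M$, there is an interval of values that $c(\sigma)$ takes at least three times.

Let $Z_1$ and $Z_0$ be the values of $Z$ for an independent case and control, so that $1-c(\sigma)=P(Z_1<Z_0)$.

First take $\sigma=2\sqrt M$ and $z=\sqrt M/4$. Since $1-\pi$ decreases with $Z$, we have $P(Z_0>z)\le\Phi(-z)\le e^{-M/32}$. Since $\pi\ge1/2$ when $Z\ge2z$, we have $m\ge\Phi(-\sqrt M/2)/2$. Also $P(Z_1\le z)\le G(-M/2)/m$, and $G(-M/2)\le e^{-M/2}$ for both links when $M\ge4$. Therefore

$$
1-c(2\sqrt M)\le P(Z_0>z)+P(Z_1\le z)\le e^{-M/32}+\frac{2e^{-M/2}}{\Phi(-\sqrt M/2)}=e^{-M/32}+e^{-3M/8+o(M)}.
$$

Next take $\sigma=M\ge1$. When $Z\in[1,1+1/M]$, we have $1/2\le\pi\le G(1)$. Two independent draws of $Z$ fall in this interval, in a prescribed order, with probability at least $\frac12\{\Phi'(2)/M\}^2$. Using $m(1-m)\le1/4$, we obtain

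$$
1-c(M)\ge\frac{\{1-G(1)\}\,\Phi'(2)^2}{M^2}.
$$

The first bound is exponentially small in $M$ and the second is only polynomially small. So for large $M$ we have $2\sqrt M<M$ but $c(2\sqrt M)>c(M)$.

For fixed $M$, the function $c(\sigma)$ is continuous. It tends to $1/2$ as $\sigma\to0$. It tends to $1$ as $\sigma\to\infty$, since the limiting distribution is $\mathrm{Bernoulli}(1/2)$. Every value strictly between $c(M)$ and $c(2\sqrt M)$ is therefore attained in each of the intervals $(0,2\sqrt M)$, $(2\sqrt M,M)$ and $(M,\infty)$. The three resulting distributions have the same median, the same mean linear predictor and the same c-statistic. ∎
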